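\documentclass[12pt]{amsart}

\usepackage[hmargin=1in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\lambda}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{Minimizing Occupation Time via a First-Order Linear Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Bayraktar and Young's theorem on investing so as to minimize the expected time spent with negative wealth. As in their model, the individual consumes at a constant positive rate, trades in a Black-Scholes market, and has an independent exponential lifetime, the rest of which is counted as time in debt if wealth falls to a fixed negative level. We replace their second-order problem with two free boundaries by one first-order linear initial-value problem. Convexity and smooth fit then hold by construction, and the Hamilton-Jacobi-Bellman equation follows from a one-line derivative computation. The proof applies to any non-negative riskless rate and recovers their explicit formula when that rate is positive, as the formula requires.
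\end{abstract}

\maketitle

\section{Introduction}

We give a short proof of the main theorem of \citet{BY10}, which determines the minimum expected {\it occupation time} of negative wealth over an individual's life and the investment strategy that attains it. The individual consumes at a constant rate $c>0$, invests in a Black-Scholes market, and dies at an independent exponential time. If her wealth falls to a fixed level $-L$, she is charged for the rest of her life.

The solutions of this problem that we know of all pass through a free-boundary problem. \citet{BY10} solve a second-order equation on two adjacent intervals and determine four coefficients and two free boundaries from boundary and matching conditions. They then prove that the solution is concave and show that its Legendre transform satisfies the Hamilton-Jacobi-Bellman (HJB) equation. \citet{CY16} take the same route with a more general penalty at ruin. So do \citet{BY16} for a bequest goal and \citet{ABY15} for time in drawdown. Time in drawdown is minimized in other models by \citet{Br21} and \citet{SW26}. The latter solve separate problems on the two sides of the threshold, join them by smooth fit, and construct the optimally controlled process.

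Our proof starts from the strategy. We obtain it from the first-order linear equation \eqref{eq:IVP}, whose coefficients and initial value are explicit, and we define the value function as an integral of a positive, continuous, decreasing function. Convexity and smooth fit are therefore automatic, and the only constant to be chosen is a normalizing factor. One differentiation shows that the running cost for which this function solves the HJB equation is constant on each side of zero. Evaluating it at the two ends of the wealth interval gives $1$ and $0$, as required. No matching conditions have to be solved, and the Legendre transform is used only afterwards, to put the answer in the form given by Bayraktar and Young. We also construct the optimal wealth process, whose existence they take for granted, and the proof covers a zero riskless rate without change.

Several ingredients are not new. Our independent variable is, up to sign and translation, the logarithm of their dual variable, and linearizing an HJB equation by such a change of variable goes back at least to \citet{KLSS86}. Our equation comes from factoring the resulting second-order operator. It says that the optimal investment exceeds the ruin-minimizing one of \citet{Yo04} by a single power of the dual variable when wealth is negative. This can be seen in the proof of Proposition 3.1 of \citet{BY10}, where it is a consequence of the solution; here it is the starting point. The verification step is the usual completion of a square, applied to the discounted form of the cost used by \citet{CY16}.

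The paper is organized as follows. Section \ref{sec:model} states the problem, and Section \ref{sec:verf} proves a verification theorem. In Section \ref{sec:IVP}, we construct the value function and prove the main result, Theorem \ref{thm:main}. In Section \ref{sec:prop}, we read off two properties of the solution. Numbered results of \citet{BY10} are cited from the arXiv version.

\section{The Minimum Expected Occupation Time}\label{sec:occ}

We formulate the control problem in Section \ref{sec:model} and reduce it to an HJB equation in Section \ref{sec:verf}. In Section \ref{sec:IVP}, we solve that equation by means of an initial-value problem.

\subsection{Financial model}\label{sec:model}

Let $B$ be a standard Brownian motion with respect to a filtration $\mathbb F$ that satisfies the usual conditions. The time of death $\tau_d$ is exponential with parameter $\la>0$ and is independent of $\mathbb F$. The riskless rate is $r\ge0$, and the price of the risky asset is a geometric Brownian motion driven by $B$, with drift $\mu>r$ and volatility $\sigma>0$. Set
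\[
\theta=\frac{\mu-r}{\sigma},\qquad \delta=\frac{\theta^2}{2}.
\]
The individual consumes at the net rate $c>0$ and holds the amount $\pi_t$ in the risky asset. The strategy $\pi$ is {\it admissible} if it is progressively measurable and $\int_0^t\pi_u^2\,du<\infty$ almost surely for every $t$. Wealth and occupation time are given by
\begin{equation}\label{eq:wealth}
dW_t=(rW_t-c+\theta\sigma\pi_t)\,dt+\sigma\pi_t\,dB_t,\quad W_0=w,\qquad
A_t=a+\int_0^t\ind{W_u<0}\,du,
\end{equation}
in which $a\ge0$. Fix $L>0$, and let $\tau_L=\inf\{t\ge0:W_t\le-L\}$. The value function is
\[
M_L(w,a)=\inf_\pi\E\left[A_{\tau_d}\ind{\tau_d<\tau_L}+\Big(A_{\tau_L}+\frac1\la\Big)\ind{\tau_L\le\tau_d}\right],
\]
with the infimum taken over admissible strategies. Integrating out $\tau_d$ gives
\begin{equation}\label{eq:J}
M_L(w,a)=a+\inf_\pi J(w;\pi),\qquad
J(w;\pi)=\E\left[\int_0^{\tau_L}e^{-\la t}\ind{W_t<0}\,dt+\frac{e^{-\la\tau_L}}{\la}\right].
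\end{equation}
If $w\le-L$, then $J=1/\la$ for every strategy. If $w\ge c/r$, then $\pi=0$ gives $J=0$. We therefore work on $I=[-L,c/r)$, with the convention that $c/r=\infty$ when $r=0$. It is convenient to write
\[
\varphi(u)=c\int_0^u e^{-rv}\,dv.
\]
This is an increasing bijection from $\R$ onto $(-\infty,c/r)$, and $\varphi'=c-r\varphi$.

\subsection{A verification theorem}\label{sec:verf}

We use two standard results of stochastic calculus.

\begin{enumerate}
\item[(A)] If $f:\R\to\R$ is convex and has a locally absolutely continuous derivative, then It\^o's formula holds for $f$ and any continuous semimartingale, with any Borel version of $f''$. This is the It\^o-Tanaka formula combined with the occupation times formula; see \citet[Chapter VI, Section 1]{RY99}.

\item[(B)] Let $b,v:\R\to\R$ be bounded Borel functions, with $v$ bounded below by a positive constant and of bounded variation on compact intervals. Then $dU=b(U)\,dt+v(U)\,dB$ has a strong solution from every initial point. Indeed, a weak solution exists \citep[Section 5.5]{KS91} and pathwise uniqueness holds \citep{Na72}, so the theorem of \citet{YW71} applies.
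\end{enumerate}

\begin{thm}\label{thm:verf}
Let $m:[-L,\infty)\to[0,1/\la]$ be convex and $C^1$, with $m(-L)=1/\la$ and $m=0$ on $[c/r,\infty)$. Suppose that $g:I\to(0,\infty)$ is such that
\begin{enumerate}
\item[(i)] $m$ is $C^2$ on $I\setminus\{0\}$, and $m''=-m'/g$ there;
\item[(ii)] $g(w)/(c-rw)$ has bounded variation on $I$ and is bounded away from zero;
\item[(iii)] the following HJB equation holds for every $w\in I$:
\begin{equation}\label{eq:HJB}
\la m(w)+m'(w)\big(c-rw-\delta g(w)\big)=\ind{w<0}.
\end{equation}
\end{enumerate}
Then $M_L(w,a)=m(w)+a$ for $w\in I$. The infimum is attained by an admissible strategy $\pi^*$ whose wealth process $W^*$ satisfies $\sigma\pi^*_t=\theta g(W^*_t)$ for $t<\tau_L$.
\end{thm}

\begin{proof}
Put $m''(0)=-m'(0)/g(0)$, put $m''=g=0$ on $[c/r,\infty)$, and extend $m$ to the left of $-L$ by its tangent line. The derivative $m'$ is continuous, monotone, and $C^1$ off finitely many points, so (A) applies. For an admissible $\pi$, let
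\[
N_t=e^{-\la(t\wedge\tau_L)}m(W_{t\wedge\tau_L})+\int_0^{t\wedge\tau_L}e^{-\la u}\ind{W_u<0}\,du.
\]
By \eqref{eq:HJB} and $m'=-gm''$, the drift of $N$ before $\tau_L$ is $e^{-\la t}$ times
\begin{equation}\label{eq:square}
\ind{W_t<0}-\la m+(rW_t-c+\theta\sigma\pi_t)m'+\tfrac12\sigma^2\pi_t^2m''
=\tfrac12m''\,(\sigma\pi_t-\theta g)^2\ge0,
\end{equation}
with all functions evaluated at $W_t$; both sides vanish when $W_t\ge c/r$. Thus, $N$ is a bounded local submartingale, hence a submartingale. As $t\to\infty$, it converges to the random variable in \eqref{eq:J}. It follows that $J(w;\pi)\ge m(w)$, with equality if $\sigma\pi_t=\theta g(W_t)$ for $t<\tau_L$.

To construct such a strategy, let $h(u)=g(\varphi(u))/\varphi'(u)$ where $\varphi(u)\ge-L$, and extend $h$ to the left by its endpoint value. By (ii) and (B), the equation
\[
dU_t=\big(2\delta h(U_t)+r\delta h(U_t)^2-1\big)\,dt+\theta h(U_t)\,dB_t,\qquad U_0=\varphi^{-1}(w),
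\]
has a strong solution. The process $W^*=\varphi(U)$ stays below $c/r$. Because $\varphi''=-r\varphi'$, It\^o's formula gives
\[
dW^*_t=\big(rW^*_t-c+\theta^2g(W^*_t)\big)\,dt+\theta g(W^*_t)\,dB_t
\]
until $W^*$ reaches $-L$. This is \eqref{eq:wealth} with $\sigma\pi^*_t=\theta g(W^*_t)$. Set $\pi^*=0$ from that time on. The strategy is admissible because $g$ is bounded, by (ii).
\end{proof}

\subsection{A related initial-value problem}\label{sec:IVP}

Let $\beta>1$ be the solution of
\begin{equation}\label{eq:beta}
\delta\beta-\frac r\beta=\delta+\la-r.
\end{equation}
It exists and is unique because the left-hand side increases from $\delta-r$ to $\infty$ on $[1,\infty)$. Consider the initial-value problem
\begin{equation}\label{eq:IVP}
\begin{cases}
\delta\beta\,x'(s)=c-rx(s)+k(s),\qquad x(0)=-L,\\[2pt]
k(s)=(\beta-1)(c+rL)\,e^{\beta s}\,\ind{s<T},
\end{cases}
\end{equation}
in which $T$ is the first zero of $x$. That is, we run a linear equation until its solution reaches zero and then switch off the forcing term. At $T$, $x'$ denotes the right derivative. Remark \ref{rem:origin} explains where the equation comes from.

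\subsubsection{Solving the HJB equation}

While $x\le0$, we have $x'\ge c/(\delta\beta)$, so $0<T<\infty$. For $s\ge T$, the solution is $x(s)=\varphi\big((s-T)/(\delta\beta)\big)$. Hence, $x$ is a continuous, increasing bijection from $[0,\infty)$ onto $I$, and $x'$ is positive and bounded. Define $g$ and $m$ on $I$ by
\begin{equation}\label{eq:m}
g(x(s))=x'(s),\qquad m(x(s))=y_L\int_s^\infty e^{-u}x'(u)\,du,
\end{equation}
with $y_L>0$ chosen so that $m(-L)=1/\la$. Set $m=0$ on $[c/r,\infty)$.

\begin{proposition}\label{prop:HJB}
The functions $m$ and $g$ satisfy the hypotheses of Theorem \ref{thm:verf}.
\end{proposition}

\begin{proof}
A change of variable gives $m(w)=y_L\int_w^{c/r}\exp(-x^{-1}(v))\,dv$, so
\begin{equation}\label{eq:slope}
m'(x(s))=-y_Le^{-s},\qquad s\ge0.
\end{equation}
The slope is continuous and increases to $0$, so $m$ is convex, non-increasing, and $C^1$ on $[-L,\infty)$. Differentiating \eqref{eq:slope} gives (i). By \eqref{eq:IVP}, the ratio in (ii) is at least $1/(\delta\beta)$ and equals that constant on $[0,c/r)$. On $[-L,0)$, it is the restriction of a smooth function on $[-L,0]$. This gives (ii).

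For (iii), let $F(s)$ be the left-hand side of \eqref{eq:HJB} at $w=x(s)$:
\begin{equation}\label{eq:F}
F(s)=\la m(x(s))-y_Le^{-s}\big(c-rx(s)-\delta x'(s)\big).
\end{equation}
For $s\ne T$, we have $k'=\beta k$, so \eqref{eq:IVP} gives $c-rx=\delta\beta x'-k$ and $\delta x''=k-rx'/\beta$. Therefore, by \eqref{eq:beta},
\[
\frac{e^s}{y_L}F'=(r-\la-\delta)x'+(c-rx)+\delta x''
=\Big(r-\la-\delta+\delta\beta-\frac r\beta\Big)x'=0.
\]
Thus, $F$ is constant on $[0,T)$ and on $[T,\infty)$. At $s=0$, \eqref{eq:IVP} reads $\delta x'(0)=c+rL$, so $F(0)=\la m(-L)=1$. As $s\to\infty$, both terms in \eqref{eq:F} tend to $0$, because $c-rx$ and $x'$ are bounded. Hence, $F(s)=\ind{s<T}=\ind{x(s)<0}$.
\end{proof}

\subsubsection{Relation between \eqref{eq:IVP} and the minimum occupation time}

The control problem is now solved, and it remains to express the answer in the form given by \citet[Theorem 2.2]{BY10}. For $r>0$, let $B_1>1$ and $B_2<0$ be the roots of $\delta b^2-(r-\la+\delta)b-\la=0$, and set
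\[
K=\frac cr+L,\qquad P(z)=\frac{(1-B_2)z^{B_1}+(B_1-1)z^{B_2}}{B_1-B_2}.
\]

\begin{thm}\label{thm:main}
In the model of Section \ref{sec:model}, let $m$ be given by \eqref{eq:m}, and let $w\in(-L,c/r)$ and $a\ge0$.
\begin{enumerate}
\item[(a)] For every $r\ge0$, we have $M_L(w,a)=m(w)+a$. An optimal strategy exists and has the feedback form
\begin{equation}\label{eq:pi}
\pi^*_t=-\frac{\mu-r}{\sigma^2}\,\frac{m'(W^*_t)}{m''(W^*_t)},\qquad t<\tau_L,
\end{equation}
in which $m''(0)$ means $m''(0+)$.

\item[(b)] If $r>0$, then
\begin{equation}\label{eq:Leg}
m(w)=\max_{0\le y\le y_L}\big(\hat m(y)-wy\big),
\end{equation}
in which
\begin{equation}\label{eq:hatm}
\hat m(y)=
\begin{cases}
\dfrac cr\,y\left[1-\dfrac1{B_1}\Big(\dfrac y{y_0}\Big)^{B_1-1}\right],&0\le y\le y_0,\\[12pt]
\dfrac1\la+\dfrac cr\,y-Ky_L\,P\Big(\dfrac y{y_L}\Big),&y_0<y\le y_L.
\end{cases}
\end{equation}
The ratio $z_0=y_0/y_L$ is the unique solution in $(0,1)$ of the first equation below, and $y_0>0$ is given by the second:
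\begin{equation}\label{eq:y0}
KP'(z_0)=\frac cr,\qquad \frac1{\la y_0}=\frac{KP(z_0)}{z_0}-\frac{c}{rB_1}.
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
Part (a) follows from Theorem \ref{thm:verf} and Proposition \ref{prop:HJB}.

For (b), put $\alpha=r/(\delta\beta)$, $z_0=e^{-T}$, and $y_0=y_Lz_0$. By \eqref{eq:beta}, the numbers $1+\alpha$ and $1-\beta$ have sum $(r-\la+\delta)/\delta$ and product $-\la/\delta$, so they are $B_1$ and $B_2$. By \eqref{eq:IVP}, the function $v=c/r-x$ satisfies $v'+\alpha v=-\alpha(\beta-1)Ke^{\beta s}\ind{s<T}$, with $v(0)=K$ and $v(T)=c/r$. Hence,
\begin{equation}\label{eq:x}
\frac cr-x(s)=
\begin{cases}
K\,\dfrac{(1+\alpha)\beta e^{-\alpha s}-\alpha(\beta-1)e^{\beta s}}{\alpha+\beta}=KP'(e^{-s}),&s\le T,\\[10pt]
\dfrac cr\,e^{-\alpha(s-T)},&s\ge T.
\end{cases}
\end{equation}
Setting $s=T$ gives the first equation in \eqref{eq:y0}. Its solution is unique because both terms of $P'$ are strictly increasing.

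Now define $\hat m(y)=\min_{u\ge-L}\big(m(u)+uy\big)$ for $0\le y\le y_L$. By convexity and \eqref{eq:slope}, the minimum for $y=y_Le^{-s}$ is attained at $u=x(s)$. Thus, $m(w)\ge\hat m(y)-wy$, with equality at $y=-m'(w)$, which proves \eqref{eq:Leg}. The identity $\hat m(y)=m(x(s))+y\,x(s)$ also shows that $\hat m$ is continuous and that
\[
\hat m'(y_Le^{-s})=x(s),\qquad \hat m(0)=0,\qquad \hat m(y_L)=\frac1\la-Ly_L.
\]
Using \eqref{eq:x} and $P(1)=1$, integrate $\hat m'$ upward from $0$ and downward from $y_L$. This gives the two lines of \eqref{eq:hatm}. They agree at $y_0$ by continuity, which is the second equation in \eqref{eq:y0}.
\end{proof}

The next statement is Corollary 2.1 of \citet{BY10}.

\begin{cor}\label{cor:explicit}
Let $r>0$ and $p=B_1/(B_1-1)$. Then
\[
M_L(w,a)=a+
\begin{cases}
\dfrac{c\,y_0}{rp}\Big(1-\dfrac{rw}{c}\Big)^p,&0\le w<c/r,\\[10pt]
\dfrac1\la+\Big(\dfrac cr-w\Big)y-Ky_L\,P\Big(\dfrac y{y_L}\Big),&-L<w<0,
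\end{cases}
\]
in which $y\in(y_0,y_L)$ is the unique solution of $KP'(y/y_L)=c/r-w$.
\end{cor}

\begin{proof}
The maximum in \eqref{eq:Leg} is attained at $y=y_Le^{-s}$ with $x(s)=w$. By \eqref{eq:x}, this $y$ equals $y_0(1-rw/c)^{p-1}$ if $w\ge0$, and it solves the stated equation if $w<0$. Substitute it into \eqref{eq:Leg} and \eqref{eq:hatm}.
\end{proof}

\begin{remark}\label{rem:origin}
The following calculation, which the proof does not use, leads to \eqref{eq:IVP}. Parametrize wealth as in \eqref{eq:slope}, so that $g=x'$. Differentiating \eqref{eq:HJB} away from $w=0$ gives $\delta x''-(\delta+\la-r)x'-rx+c=0$, which factors as
\[
\Big(\frac d{ds}-\beta\Big)\big(\delta\beta x'+rx-c\big)=0.
\]
So $\delta\beta x'+rx-c$ is a multiple of $e^{\beta s}$ on each side of zero wealth. Equation \eqref{eq:HJB} at $-L$ fixes the first multiple, and the second must vanish for $m$ to be bounded and $x$ to be increasing.
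\end{remark}

\begin{remark}
Two details differ from Theorem 2.1 of \citet{BY10}. That theorem asks for $m\in C^1(\R)$, but the value function has a corner at $-L$, since $m'(-L+)=-y_L<0$. Only the one-sided derivative is needed there. Also, its feedback formula is printed with $\sigma$ in place of the $\sigma^2$ in \eqref{eq:pi}; Section 3 of that paper uses $\sigma^2$.
\end{remark}

\section{Properties of the Optimal Strategy and the Value Function}\label{sec:prop}

In this section, we use \eqref{eq:IVP} to answer two questions considered by \citet{BY10}: how the optimal strategy compares with the one that minimizes the probability of lifetime ruin, and what happens to $M_L$ as $L\to\infty$.

\subsection{Comparison with minimizing the probability of ruin}

By \eqref{eq:IVP} and \eqref{eq:m}, the optimal amount invested at wealth $w=x(s)$ is
\[
\frac\theta\sigma\,g(w)=\frac{2(c-rw)}{\beta(\mu-r)}+\frac{2k(s)}{\beta(\mu-r)}.
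\]
For $r>0$, the first term equals $\frac{\mu-r}{\sigma^2}\,\frac{c/r-w}{p-1}$, the ruin-minimizing amount found by \citet{Yo04}. The second term is positive for $w<0$ and zero for $w\ge0$. This is Proposition 3.1 of \citet{BY10}.

\subsection{Large values of $L$}

Proposition 3.7 of \citet{BY10} states that $M_L(w,0)\to0$ as $L\to\infty$. The next proposition gives a rate. For $r>0$, its first formula also follows from \citet[Proposition 4.1 and Theorem 4.1]{CY16}.

\begin{proposition}
For $r\ge0$ and $w>-L$,
\[
\la M_L(0,0)=\frac{c\,e^{-\beta T}}{c+rL},\qquad
\la M_L(w,0)\le\frac{c}{c+(r+\delta\beta)L}+\frac{\max(-w,0)}{L}.
\]
\end{proposition}

\begin{proof}
Write $y_0=y_Le^{-T}$. In \eqref{eq:F}, the relation $F(T)=0$ gives $\la m(0)=y_0c(\beta-1)/\beta$, and $F(T-)-F(T)=1$ gives $y_0k(T-)=\beta$. Eliminating $y_0$ yields the first formula. For $s<T$, \eqref{eq:IVP} implies $\delta\beta x'(s)\le\beta(c+rL)e^{\beta s}$. Integrating over $[0,T]$ gives $(c+rL)e^{\beta T}\ge c+(r+\delta\beta)L$, which proves the inequality at $w=0$. It extends to $w>0$ because $m$ is non-increasing, and to $w<0$ because $m$ is convex with $\la m(-L)=1$.
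\end{proof}

\end{document}
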